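# RMP*flow* without Repulsive Potentials: A Sharp Convergence Criterion for Separable Barrier Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**—The stability theorem of RMPflow applies when the motion stays in a compact part of the free space. Repulsive potentials provide this confinement, but they also change the equilibria. We extend the theorem to obstacles encoded only by singular metrics $w(x)u(\dot x)$ on distance coordinates, subject to monotonicity and growth conditions, with dampers $c(x)w(x)u(\dot x)$. The remaining leaves are assumed regular, dissipative and coercive, and the obstacles must satisfy a constraint qualification. We prove that the motion never collides, and that it converges to the Karush–Kuhn–Tucker (KKT) set of the task potential in every such tree *if and only if* $u(0)=0$ and $c(0+)>0$. Within this family, velocity dependence is therefore necessary. For a range of power-law leaves, with positive-definite damping at rest, we prove two further results. Trajectories have finite length when the potential and obstacles are analytic, and almost every trajectory converges to a constrained local minimizer when the KKT points are nondegenerate.

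**Note to Practitioners**—An obstacle policy with a very large inertia and a constant damper can hold a robot against the obstacle forever, even while the task pulls it away. For the metrics studied here, two design rules prevent this. The obstacle metric should be exactly zero when the robot is not approaching, and the obstacle damper should grow at least as fast as the metric. RMPflow itself needs no modification. The guarantees concern static obstacles and continuous-time acceleration control. The clearance may tend to zero, so any required margin should be built into the distance function.

**Index Terms**—Motion Policies, Collision Avoidance, Acceleration Control, Stability, Constrained Optimization

## I. Introduction

In this paper, we determine when a family of obstacle metrics can replace repulsive potentials in a provably convergent multi-task controller. Our starting point is RMPflow, introduced by Cheng et al. [1], which combines policies defined on the leaves of a tree of task spaces. Their stability theorem [1, Thm. 2] allows the leaf metrics to depend on velocity. It concludes that the robot approaches the critical set of the total potential $\Phi$.

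The proof uses LaSalle's principle, and hence needs precompact trajectories. Later extensions make this explicit by assuming proper potentials [2], [3]. If an obstacle metric is singular at contact, properness requires $\Phi$ to be singular there too. The equilibria are then those of an attractor plus a repulsive field. Yet a main reason for encoding obstacles in the metric is to leave the task potential alone [3], [4].

Without the repulsive field, the natural goal is convergence to the KKT points of $\Phi$ on the closed free space. This can fail. With the collision metric of [1] and a constant damper, an open set of trajectories converges to a wall although the only task force points away from it.

We characterize the failure exactly for leaves with metric $g=w(x)u(\dot x)$ and damper $c(x)g$, under the conditions of Section IV. Such a leaf guarantees convergence to the KKT set in every admissible tree precisely when
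$$u(0)=0\qquad\text{and}\qquad c(0+)>0. \tag{1}$$
We call (1) the *release condition*. Sufficiency holds for any number of curved, intersecting obstacles that satisfy a constraint qualification. Necessity already holds for one flat wall in $\mathbb R^3$.

We then strengthen the conclusion for power-law leaves, assuming positive-definite damping at rest. For analytic data and a range of exponents that includes those of [1], the path has finite length. For nondegenerate data, almost every path ends at a constrained local minimizer.

## II. Motion Generation near Obstacles

### A. Notation

The configuration space $\mathcal C$ is an open subset of $\mathbb R^d$. We write $v_-=\max(-v,0)$. For a square matrix, $A\succ0$ means $v^\top Av>0$ for all $v\ne0$; symmetry is not implied. The letter $C$ denotes positive constants. These, and the constants in $O(\cdot)$, may depend on the trajectory but not on time.

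### B. RMPflow and Its Stability Theorem

A leaf with coordinate $y=\psi(q)$ and Jacobian $J=\partial_q\psi$ is a *geometric dynamical system* (GDS) if it is specified by a symmetric positive semidefinite metric $G(y,\dot y)$, a damper $B(y,\dot y)$ and a potential. With $G^k$ the $k$th column of $G$, its inertia and curvature terms are
$$M=G+\tfrac12\sum_k\dot y_k\,\partial_{\dot y}G^k,\qquad \xi=\sum_k\dot y_k(\partial_yG^k)\dot y-\tfrac12\nabla_y(\dot y^\top G\dot y).$$
When the root inertia $\sum_iJ_i^\top M_iJ_i$ is nonsingular, the acceleration computed by RMPflow solves
$$\sum_{\text{leaves }i}J_i^\top\big(M_i\ddot y_i+\xi_i+B_i\dot y_i+\nabla\Phi_i\big)=0. \tag{2}$$
Direct differentiation gives $\frac{d}{dt}\frac12\dot y^\top G\dot y=\dot y^\top(M\ddot y+\xi)$. Multiplying (2) by $\dot q^\top$ therefore yields the energy identity of [1]:
$$V=\sum_i\big(\tfrac12\dot y_i^\top G_i\dot y_i+\Phi_i\big),\qquad \dot V=-\sum_i\dot y_i^\top B_i\dot y_i. \tag{3}$$

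Theorem 2 of [1] concerns leaf metrics
$$G=R(y)+L(y)^\top\operatorname{diag}\big(d_k(y,v_k)\big)L(y),\qquad v=L(y)\dot y, \tag{4}$$
with $R\succeq0$, $d_k\ge0$ and $v_k\partial_{v_k}d_k\ge0$. For positive-definite root metric and damper, it gives convergence to $\{\nabla\Phi=0,\ \dot q=0\}$, with precompactness understood.

### C. Approaches to Obstacle Constraints

Li et al. [2] extend this theorem to leaves obeying control Lyapunov inequalities. Bylard et al. [3] advocate purely metric constraints, and prove stability for a proper total potential. Optimization fabrics [4] also keep obstacle behavior out of the potential. They treat manifolds with smooth boundary under hypotheses on the limiting behavior of the system.

Other approaches add a separate mechanism. The convergence theorem for geometric fabrics [5, Thm. IV.4] enforces inequality constraints through a contact model. Wu et al. [6] impose control barrier constraints in a quadratic program.

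The closest convergence analysis known to us is that of Smaili et al. [7], who replace the repulsive potential by a singular damper. They consider a Euclidean double integrator with a quadratic potential and a $C^2$ obstacle boundary. They prove safety, identify the undesired limit points, and show these to be unstable under a curvature condition. In RMPflow the inertia itself is singular and velocity dependent, and many singular leaves can act at once.

## III. From Repulsive Potentials to Barrier Metrics

### A. Motivating Example

A *power-law leaf* lives on a distance coordinate $x>0$. It has no potential, and its metric and damper are
$$g=\alpha x^{-a}\big(\epsilon+\dot x_-^{\,p-2}\big),\qquad b=cg, \tag{5}$$
with constants $\alpha,a>0$, $p>3$ and $\epsilon,c\ge0$. The planar experiment of [1] uses this metric with $a=p=4$. Set $p_*=p$ if $\epsilon=0$, and $p_*=2$ otherwise.

**Proposition 1.** *Let $q=x$, and combine (5) with a leaf having $G=B=1$ and $\Phi=\frac12(x-1)^2$. If $c=0$ or $a<p_*$, then $x$ decreases to $0$ for a nonempty open set of initial states. If $a<p_*$, it does so in finite time.*

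*Proof.* Let $K=\frac12(1+g)\dot x^2$. Start at a small $x_0$ with $\dot x<0$ and $1<K<2$. While $\frac12\le K\le2$, we have $-2\le\dot x\le-x^{a/p_*}/C$, and (3) gives
$$0\le \frac{dK}{dx}=1-x+(1+cg)|\dot x|\le3+Cc\,x^{-a/p_*}.$$
The right side is integrable at $0$, and $C$ does not depend on $x_0$. For small $x_0$, the total loss of $K$ is thus less than $\frac12$. The bounds on $\dot x$ persist, and both claims follow. ∎

### B. Limitations of the Energy Argument

On $\mathcal C=(0,\infty)$, this example satisfies the stated hypotheses of [1, Thm. 2]. Precompactness therefore cannot simply be dropped from that theorem. When $a\ge p_*$ and $c=0$, the obstacle leaf retains kinetic energy while $\dot x\to0$, and a bounded damper cannot remove it.

Even $K\to0$ would not identify the limit points. A singular inertia can exert a force of order one at vanishing speed, and that force can point toward the obstacle. Our analysis controls its sign through a momentum balance.

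## IV. RMPflow with Barrier Leaves

### A. Regular Leaves

A GDS leaf is *regular* if it is defined over all of $\mathcal C\times\mathbb R^d$, its task map is $C^3$, its potential is $C^2$, and $G,M,\xi,B$ are $C^1$. Neither $M$ nor $B$ needs to be symmetric. Summing over the regular leaves only, put
$$M_0=\sum_iJ_i^\top M_iJ_i,\quad B_0=\sum_iJ_i^\top B_iJ_i,\quad K_0=\tfrac12\sum_i\dot y_i^\top G_i\dot y_i,\quad \Phi=\sum_i\Phi_i\circ\psi_i .$$

### B. Barrier Leaves

Obstacles and joint limits are described by $C^3$ functions $h_1,\dots,h_\ell$ on $\mathcal C$. Let
$$\mathcal F=\{q\in\mathcal C:h_j(q)>0\ \forall j\},\qquad \bar{\mathcal F}=\{q\in\mathcal C:h_j(q)\ge0\ \forall j\},$$
and let $A(q)=\{j:h_j(q)=0\}$ be the active set. Each $x_j=h_j(q)$ carries a GDS leaf with zero potential, metric $g=w(x)u(\dot x)$ and damper $c(x)g$. The functions $w,u,c$ may depend on $j$. We take $w\in C^2(0,\infty)$ and $c\in C^1(0,\infty)$, with $u$ and $vu'(v)$ in $C^1(\mathbb R)$.

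Such a leaf is a *barrier leaf* if the following hold.

- **(B1)** $w$ is positive and nonincreasing, with $w(0+)=\infty$. The function $u\ge0$ is nonincreasing, positive on $(-\infty,0)$ and constant on $[0,\infty)$. Also $c\ge0$, and $c(0+)\in[0,\infty]$ exists.
- **(B2)** For some nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$,
$$\sigma(x,v):=\frac{|w'(x)|}{w(x)}\,v_-\le\omega\big(\tfrac12g(x,v)v^2\big)\qquad(0<x\le1,\ v\in\mathbb R).$$

Condition (B1) describes the separable collision metrics of [1], with a weight that diverges at contact. Condition (B2) bounds the relative growth rate of that weight in terms of the leaf's kinetic energy. The inertia $m=w\,(u+\frac12\dot xu')$ satisfies $m\ge g\ge0$. A barrier leaf is *releasing* if it satisfies (1).

### C. Admissible Trees

A tree is *admissible* if its regular leaves and the maps $h_j$ satisfy the following.

- **(A1)** On $\bar{\mathcal F}\times\mathbb R^d$ we have $M_0\succ0$, and $\dot q^\top B_0\dot q>0$ whenever $\dot q\neq0$.
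- **(A2)** $K_0+\Phi$ has compact sublevel sets in $\bar{\mathcal F}\times\mathbb R^d$.
- **(A3)** One of these two conditions holds:
  - (i) At each $q\in\bar{\mathcal F}$, the active gradients are linearly independent.
  - (ii) At each $q\in\bar{\mathcal F}$, some vector $n$ satisfies $n^\top\nabla h_j(q)>0$ for all $j\in A(q)$. In addition, $M_0=\partial_{\dot q}\mu_0$ for a $C^1$ map $\mu_0(q,\dot q)$ with $\mu_0(q,0)=0$.

Compactness in (A2) refers to the *closed* free space, so $\Phi$ stays finite at the obstacles. Option (ii) uses the Mangasarian–Fromovitz condition. It permits more active constraints than degrees of freedom, as can happen when a robot has many control points.

### D. Example RMPs

*1) The leaves of [1].* Suppose the regular leaves have the form (4), their combined metric and damper are positive definite, and $\Phi$ has compact sublevel sets in $\bar{\mathcal F}$. Each inertia is $R+L^\top\operatorname{diag}(\hat d_k)L$, where $\hat d_k=d_k+\frac12v_k\partial_{v_k}d_k\ge d_k$. This gives (A1). It also gives $K_0(q,tv)\ge t^2K_0(q,v)$ for $t\ge1$, and hence (A2). The inertia is the velocity Jacobian of $R\dot y+L^\top(\int_0^{v_k}\hat d_k)_k$, so the map $\mu_0$ in (A3)(ii) exists.

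*2) Power-law leaves.* Here $\sigma=av_-/x$, so (5) is a barrier leaf whenever $a\ge p_*$. We call it *standard* if $\epsilon=0$, $a\ge p$ and $c>0$. Standard leaves are releasing. A constant damper on $x$ can be added as a regular leaf with zero metric.

*3) Riemannian barriers.* The choices $u\equiv1$ with $w=x^{-2}$ or $w=e^{1/x^2}$ give barrier leaves that are not releasing.

## V. Theoretical Analysis

We establish three properties, each under the hypotheses given in its subsection.

1. **Stability:** The release condition is necessary and sufficient for convergence to the KKT set in all admissible trees.
2. **Finite length:** Standard leaves with $a<2p-2$ give a single limit when the data are analytic.
3. **Minimality:** With standard leaves, almost no trajectory converges to a strict saddle.

*Setup.* A point $q\in\bar{\mathcal F}$ is a *KKT point* if
$$\nabla\Phi(q)=\sum_{j\in A(q)}\bar\lambda_j\nabla h_j(q)\quad\text{for some }\bar\lambda_j\ge0.$$
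Trajectories start at arbitrary states in $\mathcal F\times\mathbb R^d$. The three theorems are proved in the appendices.

### A. Stability

**Theorem 1.** *Consider admissible trees made of regular leaves and barrier leaves.*

*(a) The root inertia is nonsingular. Every trajectory exists for all $t\ge0$, stays in $\mathcal F$, and is precompact in $\bar{\mathcal F}\times\mathbb R^d$.*

*(b) If all barrier leaves are releasing, then $\dot q(t)\to0$ and every accumulation point of $q(t)$ is a KKT point.*

*(c) Conversely, take any barrier leaf that is not releasing. There is an admissible tree on $\mathbb R^3$ in which some trajectory has an accumulation point that is not a KKT point. It consists of the given leaf, attached to a flat wall, and one regular leaf with $G=B=I$ and a $C^\infty$ potential.*

For $\ell=0$, part (b) and Section IV-D recover the convergence statement of [1, Thm. 2] with its compactness hypothesis. Combining Theorem 1 with Proposition 1 classifies all power-law leaves.

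**Corollary 1.** *A leaf (5) guarantees collision avoidance and convergence to the KKT set in all admissible trees built from copies of it and regular leaves if and only if $\epsilon=0$, $a\ge p$ and $c>0$.*

The exponent $a=4$ in [1] is thus the smallest possible for $p=4$. Any $\epsilon>0$, however small, destroys the convergence guarantee.

### B. Finite Length

Theorem 1 allows the robot to wander along a continuum of KKT points. The next result excludes this for analytic data.

**Theorem 2.** *Consider an admissible tree whose barrier leaves are standard, with $p_j\le a_j<2p_j-2$. Suppose $B_0(q,0)\succ0$ on $\bar{\mathcal F}$, and let $\Phi,h_1,\dots,h_\ell$ be real analytic. Then every trajectory satisfies $\int_0^\infty|\dot q|\,dt<\infty$. It converges to a KKT point $\bar q$, with $|q(t)-\bar q|=O(t^{-\beta})$ for some $\beta>0$.*

The theorem covers $a=p=4$. It needs neither isolated KKT points nor positive multipliers.

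### C. Minimality

Call a KKT point *regular* if its active gradients are independent and all its active multipliers are positive. Its *reduced Hessian* is the restriction of $\nabla^2\Phi-\sum_j\bar\lambda_j\nabla^2h_j$ to the vectors orthogonal to the active gradients. A regular KKT point is a *strict saddle* if this form has a negative direction, and *nondegenerate* if the form is nonsingular.

**Theorem 3.** *Consider an admissible tree whose barrier leaves are standard, with $B_0(q,0)\succ0$ on $\bar{\mathcal F}$. The initial states for which $q(t)$ converges to a strict saddle form a set of Lebesgue measure zero.*

**Corollary 2.** *Suppose in addition that all KKT points are nondegenerate. Then every trajectory converges, and almost every trajectory converges to a strict local minimizer of $\Phi$ on $\bar{\mathcal F}$. Each such minimizer attracts a nonempty open set of states.*

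*Proof.* Nondegenerate KKT points are isolated, and each is a strict saddle or a strict local minimizer. The accumulation set of a precompact trajectory is connected, so Theorems 1 and 3 give the first two claims.

Around a strict local minimizer $\bar q$, choose a small ball containing no other KKT point. On its boundary in $\bar{\mathcal F}$ we have $\Phi\ge\Phi(\bar q)+\delta$ for some $\delta>0$. The states over this ball with $V<\Phi(\bar q)+\delta$ form an open set, which is nonempty because (A3) places $\bar q$ in the closure of $\mathcal F$. By (3), their trajectories cannot leave the ball. ∎

The last confinement argument applies to any collision-free dissipative GDS tree with total potential $\Phi$. Under the hypotheses of Corollary 2, standard leaves therefore have only those traps that no choice of metrics and dampers can remove.

## VI. Earlier Guarantees in View of the Release Condition

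### A. Navigation among Spheres

Let $d\ge2$ and $\Phi=\frac\kappa2|q-q_g|^2$ with $\kappa>0$. Take $h_j=|q-o_j|-r_j$ for disjoint closed balls not containing $q_g$, and remove the centers from $\mathcal C$. At a boundary KKT point, $q_g=q-(\bar\lambda_j/\kappa)\nabla h_j$. Since $q_g$ lies outside the ball, $\bar\lambda_j>2\kappa r_j$. The reduced Hessian $(\kappa-\bar\lambda_j/r_j)I$ is then negative definite.

Under the hypotheses of Theorem 3, RMPflow thus converges to the goal from almost every position and velocity. Almost-global navigation among spheres goes back to Koditschek and Rimon [8]. Here it holds with the attractor unchanged and with no threshold on the gains.

### B. Relationship to Barrier Methods in Optimization

Position-dependent barrier metrics underlie Hessian Riemannian gradient flows [9] and their inertial versions [10]. Spurious boundary stationarity is a known difficulty for the related mirror descent methods [11], and convergence results for definable problems appear in [12]. Anagnostides et al. [13] show that follow-the-regularized-leader can fail to converge for a smooth objective. They also prove finite length for its continuous-time Euclidean version with analytic objectives on polytopes.

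Theorem 1(c) is a second-order relative of those negative results. By contrast, Theorem 1(b) shows that releasing leaves have only KKT accumulation points even for $C^2$ potentials and curved obstacles.

Several of our tools are classical. Flat potentials with wandering trajectories go back to examples such as [17]. Theorem 2 follows the Łojasiewicz method, used for damped second-order systems by Haraux and Jendoubi [14], and Lemma 4 adapts an argument of Kurdyka [15]. Theorem 3 combines the center-stable manifold theorem with a covering argument as in [19]. The steps specific to our setting are the momentum balance, the slow-release construction, and the coordinates that regularize a boundary equilibrium.

## VII. Conclusion

We extended the stability theorem of RMPflow to barrier leaves without potentials. For leaves satisfying (B1)–(B2), the release condition is exactly what convergence in all admissible trees requires. Our characterization does not address nonseparable obstacle metrics or arbitrary singular dampers. We also do not know whether the bound $a<2p-2$ in Theorem 2 is necessary.

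## Appendix A: Proof of Theorem 1(a) and (b)

Write $K_j=\frac12g_j\dot x_j^2$ and $K=K_0+\sum_jK_j$. Equations (2) and (3) become
$$M_0\ddot q=f_0+\sum_j\lambda_j\nabla h_j,\qquad \lambda_j=-m_j\ddot x_j-\tfrac12\partial_xg_j\,\dot x_j^2-c_jg_j\dot x_j, \tag{6}$$
$$V=K+\Phi,\qquad -\dot V=D:=\dot q^\top B_0\dot q+2\sum_jc_jK_j .$$
Here $f_0$ is $C^1$, and $f_0=-\nabla\Phi-B_0\dot q+O(|\dot q|^2)$ on compact sets.

**Step 1: Existence and safety.** The root inertia $M_0+\sum_jm_j\nabla h_j\nabla h_j^\top$ is positive definite, so the closed loop is a $C^1$ vector field on $\mathcal F\times\mathbb R^d$. Since $V$ is nonincreasing, (A2) confines the state to a compact subset of $\bar{\mathcal F}\times\mathbb R^d$ and bounds every $K_j$. Let $Q$ be the projection of this set onto $\bar{\mathcal F}$.

Each $\sigma_j$ is bounded, by (B2) when $x_j\le1$ and by compactness otherwise. Since $\frac d{dt}\log w_j(x_j)\le\sigma_j$, the distances $x_j$ stay away from zero on bounded time intervals. This proves (a).

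Now assume that all barrier leaves are releasing. Choose $x_*,c_*>0$ such that:

- $c_j\ge c_*$ on $(0,x_*]$;
- a smooth vector field $n(q)$ satisfies $n^\top\nabla h_j\ge1$ whenever $q\in Q$ and $h_j(q)\le x_*$;
- under (A3)(i), the gradients with $h_j(q)\le x_*$ are uniformly independent on $Q$.

Either option of (A3) provides $n$ locally, and a partition of unity joins the local choices. The third property follows from compactness. Call leaf $j$ *near* when $x_j\le x_*$, and *far* otherwise. For far leaves, $g_j$, $m_j$ and $c_j$ are bounded.

**Step 2: The kinetic energy vanishes.** Suppose $D\to0$ along a sequence of times. Along it, $\dot q\to0$ by (A1) and compactness. Near leaves have $K_j\le D/(2c_*)$, and far leaves have $K_j=O(|\dot q|^2)$. Hence $K\to0$ along the sequence. It follows that $D$ is bounded away from zero whenever $K$ is.

The function $K=V-\Phi$ is uniformly continuous in time, because $V$ converges and $\dot q$ is bounded. If $K\not\to0$, then $D$ would be bounded away from zero on infinitely many disjoint intervals of equal length. This contradicts $\int_0^\infty D<\infty$, so $K\to0$.

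Since $\dot q^\top\nabla_{\dot q}K_0=\dot q^\top M_0\dot q$, we have $K_0>0$ for $\dot q\neq0$. Thus $\dot q\to0$. Together with (B2), this gives $\sigma_j\to0$.

**Step 3: The momentum of a leaf.**

**Lemma 1.** *For a barrier leaf with $u(0)=0$, put $P(x,v)=\int_v^0m(x,s)\,ds$. Then $\frac12gv_-\le P\le gv_-$. Along any curve, the force in (6) satisfies $\lambda=\dot P+\nu$, where*
$$\nu=cg\dot x_--\sigma\big(P-\tfrac12g\dot x_-\big),\qquad \big(c-\tfrac\sigma2\big)g\dot x_-\le\nu\le2cP. \tag{7}$$

*Proof.* All terms vanish for nonnegative velocity. For $v<0$, integration by parts gives
$$P=\tfrac12gv_-+\tfrac12w\int_v^0u.$$
The last term lies in $[0,\frac12gv_-]$, since $u$ is nonincreasing. Finally, substitute $\dot P=\sigma P-m\ddot x$ and $\frac12\partial_xg\,\dot x^2=-\frac12\sigma g\dot x_-$ into (6). ∎

From now on, $t$ is large enough that every $\sigma_j\le c_*$. Near leaves then satisfy $\nu_j\ge\frac12c_jg_j(\dot x_j)_-\ge\frac12c_*P_j\ge0$. For far leaves, $P_j$ and $\nu_j$ are $O(|\dot q|)$. With $N=\sum_{\rm near}\nu_j$, we obtain
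$$\sum_j\big(P_j+c_jg_j(\dot x_j)_-\big)\le C(1+N). \tag{8}$$

**Step 4: The momentum of the tree.** Under (A3)(ii), use the given map $\mu_0$. Otherwise put $\mu_0=M_0(q,0)\dot q$. In both cases $\mu_0=O(|\dot q|)$.

**Lemma 2.** *The vector $\mu=\sum_jP_j\nabla h_j-\mu_0$ satisfies*
$$\dot\mu=\nabla\Phi-\sum_{\rm near}\nu_j\nabla h_j+O\big((1+N)|\dot q|\big). \tag{9}$$
*Moreover, $\mu$ and all $P_j$ are bounded, and $\int_t^{t+T}N\le C(1+T)$ for all large $t$ and all $T>0$.*

*Proof.* We first show that
$$\dot\mu_0=M_0\ddot q+O\big((1+N)|\dot q|\big). \tag{10}$$
Under (A3)(ii), this is the chain rule. Under (A3)(i), it suffices to prove $|\ddot q|\le C(1+N)$.

Write $\lambda_j=\eta_j+c_jg_j(\dot x_j)_-$ with $\eta_j=m_j(\beta_j-\nabla h_j^\top\ddot q)$. Here
$$\beta_j=\frac{\sigma_jg_j(\dot x_j)_-}{2m_j}-\dot q^\top\nabla^2h_j\,\dot q$$
if $m_j>0$, and $\beta_j=0$ otherwise. The $\beta_j$ are bounded, because $g_j\le m_j$. Let $\mathcal I$ be the set of near leaves with $m_j>0$. Moving the other inertias to the left of (6) gives
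$$\widehat M\ddot q=F+\sum_{j\in \mathcal I}\eta_j\nabla h_j,\qquad |F|\le C(1+N),$$
where $\widehat M$ is bounded and uniformly positive definite.

Uniform independence gives $|\eta_j|\le C(|\ddot q|+1+N)$ for $j\in\mathcal I$. For these $j$, we also have $\eta_j\nabla h_j^\top\ddot q=\eta_j\beta_j-\eta_j^2/m_j\le C|\eta_j|$. Multiplying the last display by $\ddot q^\top$ therefore yields $|\ddot q|^2\le C(1+N)(1+|\ddot q|)$. Hence $|\ddot q|\le C(1+N)$, and (10) holds.

Now differentiate $\mu$, using (6), (10) and $\lambda_j=\dot P_j+\nu_j$. The terms $\dot P_j\nabla h_j$ cancel, and (8) controls the terms $P_j\nabla^2h_j\dot q$. This proves (9).

Finally, let $Y=n(q)^\top\mu$. The choice of $n$ and (8) give
$$\sum_jP_j-C\le Y\le C(1+N).$$
By (9) and $\dot q\to0$, for large $t$ we have
$$\dot Y\le C-N+C(1+N)|\dot q|\le C-\tfrac12N.$$
Thus $\dot Y\le C-Y/C$, so $Y$, the $P_j$ and $\mu$ are bounded. Integrating $\dot Y\le C-\frac12N$ gives the last claim. ∎

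**Step 5: Accumulation points.** Suppose $t_k\to\infty$ and $q(t_k)\to\bar q$, and fix $T>0$. Since $\dot q\to0$, we have $q\to\bar q$ uniformly on $[t_k,t_k+T]$. For $j\notin A(\bar q)$, we also have $\nu_j\to0$ uniformly there.

Average (9) over these intervals. By the bound on $\int N$, the error term tends to zero, and so does the error from replacing $\nabla h_j(q)$ by $\nabla h_j(\bar q)$. Near leaves have $\nu_j\ge0$, so
$$\operatorname{dist}\Big(\nabla\Phi(\bar q),\ \operatorname{cone}\{\nabla h_j(\bar q):j\in A(\bar q)\}\Big)\le\frac{2\sup|\mu|}{T}.$$
A finitely generated cone is closed. Letting $T\to\infty$ proves (b). ∎

## Appendix B: Proof of Theorem 1(c)

Fix a barrier leaf that is not releasing. For continuous $F(t)$ with $|F|\le1$, consider
$$(1+m)\ddot x+\tfrac12\partial_xg\,\dot x^2+(1+cg)\dot x=F(t). \tag{11}$$
The energy $K=\frac12(1+g)\dot x^2$ obeys $\dot K\le F\dot x-\dot x^2\le\frac14$. As in Step 1 above, solutions exist for all forward time with $x>0$.

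**Lemma 3 (slow release).** *Let $x^0$ solve (11) with $F\equiv-1$, and let $T,\eta>0$. For all sufficiently large $t$, every solution of (11) that has the same state as $x^0$ at time $t$ satisfies $x\le\eta$ on $[t,t+T]$, whatever its forcing.*

*Proof.* Along $x^0$, the quantity $K+x$ is nonincreasing, and $\ddot x<0$ whenever $\dot x=0$. Hence $x^0$ is bounded and eventually monotone. A positive limit would make the orbit precompact in $(0,\infty)\times\mathbb R$. LaSalle's principle would then give an equilibrium, and there is none. So $x^0\to0$.

*Case $u(0)>0$.* Taking $v=-w(x)^{-1/2}$ in (B2) shows that $|w'|\le Cw^{3/2}$ for small $x$. While $x$ is small, it follows that
$$\Big|\frac d{dt}\log w(x)\Big|\le Cw^{1/2}|\dot x|\le C\sqrt K.$$
On $[t,t+T]$, $K$ is bounded independently of $t$ and $F$. Since $w(x^0(t))\to\infty$, the claim follows.

*Case $u(0)=0=c(0+)$.* Put $R=P-\dot x-x$. If $R>0$, then $\dot x<0$. In all cases $P\le\max(R+x,0)$. By (11) and Lemma 1,
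$$\dot R=-F-\nu\ge-F-2c(x)\max(R+x,0).$$
Along $x^0$ we have $F=-1$ and $c(x^0)\to0$, so $R\to\infty$. Now start from a late state of $x^0$ with any forcing. While $R>0$, the coordinate $x$ decreases, so $x\le\min(1,\eta)$ and $2c(x)\le1$. Hence $\dot R\ge-2-R$. If the initial value of $R$ exceeds $2e^T$, then $R$ remains positive for time $T$. ∎

We now alternate long waits, during which the robot is pushed toward the wall, with excursions during which it is pulled away.

**The potential.** Let $q=(x,z,\tau)$ and $h=x$. For $\tau>0$, put $s=1/\tau$. Choose smooth functions as follows.

- $\phi:\mathbb R\to[-1,1]$ equals $1$ on $[-\frac12,\frac12]$, and $\phi(1)=-1$.
- $\chi:\mathbb R\to[0,1]$ is 1-periodic, is supported in $(0,\frac38)$ modulo 1, and equals $1$ on $[\frac18,\frac14]$.
- $\zeta:\mathbb R\to[0,1]$ is 1-periodic, is supported in $(\frac12,1)$ modulo 1, and has $\zeta(\frac34)=1$.
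- $r(s)-s$ is 1-periodic, and $r=n$ on $[n,n+\frac12]$ for each integer $n$.

For numbers $\delta_n\in(0,1]$ to be chosen, define functions of $\tau$ by
$$v=e^{-s}\big(1-(1-\delta_n)\chi(s)\big)\quad(n\le s\le n+1),\qquad Z=\zeta(s),\qquad \kappa=v(vZ')'-vZ'.$$
Primes on these functions denote derivatives in $\tau$. Set
$$\Psi(z,\tau)=\int_0^\tau(v-vv'-\kappa Z')\,d\tau'-\kappa\,(z-Z)+\tfrac12e^{-r(s)}(z-Z)^2$$
for $\tau>0$, and $\Psi=0$ for $\tau\le0$. For bounded $z$, every derivative of $\Psi$ is $O(s^ke^{-s})$ as $s\to\infty$, for some $k$ and uniformly in $(\delta_n)$. So $\Psi$ is $C^\infty$ and flat at $\tau=0$.

Let $\Phi=x\phi(z)+\Psi(z,\tau)$. With $G=B=I$, the coordinate $x$ obeys (11) with $F=-\phi(z)$, and
$$\ddot z+\dot z=-\partial_z\Psi-x\phi'(z),\qquad \ddot\tau+\dot\tau=-\partial_\tau\Psi. \tag{12}$$
Substitution shows that $\dot\tau=-v(\tau)$, $z=Z(\tau)$ solves (12) when the term $x\phi'(z)$ is deleted. We call this the *reference motion*.

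Put $y=\dot\tau+v(\tau)$, and let $L_n$ be the $\tau$-length of $\{n+\frac18\le s\le n+\frac14\}$. Choose $n_0\ge2$ so large that $|v'|\le\frac12$ for $s\ge n_0$, for every choice of $(\delta_n)$, and that $L_n\ge4e^{-2n}$ for $n\ge n_0$. Set $\delta_n=1$ for $n<n_0$. Start with $s=n_0$, $x=1$ and $\dot x=z=\dot z=y=0$.

We choose the remaining $\delta_n$ inductively, so that the trajectory reaches each level $s=n$ with
$$|z|+|\dot z|+|y|\le e^{-2n}. \tag{13}$$
The motion up to its first arrival at $s=n$ does not depend on $\delta_n,\delta_{n+1},\dots$, because these do not affect $\nabla\Phi$ where $0<s\le n$.

**Waiting.** Assume (13). While $n\le s\le n+\frac12$ and $|z|\le\frac12$, the equations decouple:
$$F=-1,\qquad \ddot z+\dot z+e^{-n}z=0,\qquad \dot y=-(1-v')y.$$
The quantity $\dot z^2+e^{-n}z^2$ is nonincreasing, so $|z|\le e^{-3n/2}<\frac12$. Also $|y|\le e^{-2n}$ and $\int|y|\,dt\le2e^{-2n}$.

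At $s=n$ we have $\dot\tau=-e^{-n}+y<0$, so the trajectory cannot leave through that level. Since $v\ge\delta_ne^{-n-1}$ and $y$ is integrable, it reaches $s=n+\frac12$ in finite time. On the interval of length $L_n$ we have $v\le\delta_n$, so this takes time at least $L_n/(2\delta_n)$.

As $\delta_n\to0$, the waiting time therefore tends to infinity, and $(z,\dot z,y)\to0$ at the exit. During the wait, $x$ follows one fixed solution of (11) with $F\equiv-1$.

**Excursion.** In a neighborhood of $n+\frac12\le s\le n+1$, the field $\nabla\Psi$ is independent of all the $\delta_k$. The reference motion crosses this region in a fixed finite time and passes through $z=1$. It crosses $s=n+1$ transversally, with $z=\dot z=y=0$.

By Lemma 3, as $\delta_n\to0$ we have $x\to0$ uniformly on any fixed time interval after the exit. By continuous dependence in (12), the excursion converges to the reference motion. We can thus choose $\delta_n$ so that (13) holds at level $n+1$, and so that during the excursion $x\le1/n$, $|z|\le2$, and $|z-1|\le1/n$ at some instant. This completes the induction.

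**The limit point.** During the waits, (3) gives $x+\Psi\le V(0)$, so the whole trajectory is bounded. Its speed is bounded too, and therefore the excursion times tend to infinity. Modify $\Phi$ outside a compact neighborhood of the trajectory so that it equals $|q|^2$ at infinity. The resulting tree is admissible.

The point $(0,1,0)$ is an accumulation point. There $\nabla\Phi=(-1,0,0)=-\nabla h$, so it is not a KKT point. ∎

## Appendix C: Proof of Theorem 2

We use three facts about the o-minimal structure $\mathbb R_{\rm an}$ [16], in which analytic functions restricted to compact boxes are definable. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable families of nonempty sets have definable selections. A bounded definable function of $s>0$ has a convergent Puiseux expansion at $0$.

**Lemma 4.** *Let $\Phi$ and the $h_j$ be analytic near a compact set $Q$. Fix $\Phi_*\in\mathbb R$, $L>0$ and a rational $\eta>0$. There are $\theta\in(0,1)$ and $C$ with the following property. If $q\in Q$, $|\Lambda|\le L$, and $s=|\Phi(q)-\Phi_*|$ is sufficiently small, then*
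$$s^{1+\eta}\le\sum_j|\Lambda_jh_j(q)|\qquad\text{or}\qquad s^\theta\le C\Big|\nabla\Phi(q)-\sum_j\Lambda_j\nabla h_j(q)\Big|.$$

*Proof.* Enlarge $Q$ to a finite union of compact boxes. Let $E_s$ be the compact set of pairs $(q,\Lambda)$ with $q\in Q$, $|\Lambda|\le L$, $|\Phi(q)-\Phi_*|=s$ and $\sum_j|\Lambda_jh_j|\le s^{1+\eta}$. If $E_s$ is empty for all small $s>0$, we are done. Otherwise it is nonempty for all small $s>0$.

Choose a definable curve $(q(s),\Lambda(s))\in E_s$ minimizing the norm of $\rho=\nabla\Phi-\sum_j\Lambda_j\nabla h_j$. Puiseux expansions give $|q'(s)|\le Cs^{-\theta}$ for some $\theta\in(0,1)$, and $|(h_j\circ q)'|\le C|h_j\circ q|/s$. Hence
$$1=|(\Phi\circ q)'|\le|\rho||q'|+\sum_j|\Lambda_j||(h_j\circ q)'|\le C|\rho|s^{-\theta}+Cs^\eta.$$
For small $s$, the minimum of $|\rho|$ on $E_s$ is therefore at least $s^\theta/(2C)$. ∎

For a standard leaf, Lemma 1 gives
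$$P=\frac{\alpha p}{2(p-1)}x^{-a}\dot x_-^{\,p-1},\qquad \nu=\Big(\gamma-\frac\sigma p\Big)P,\qquad \gamma=\frac{2c(p-1)}p. \tag{14}$$
By Lemma 2, $N$ is then bounded, so the error in (9) is $O(|\dot q|)$. Also, $P_j^{p_j}x_j^{a_j}$ is a constant multiple of $K_j^{p_j-1}$. Since $a_j\ge p_j$ and $P_j$ is bounded,
$$P_jx_j\le CK_j^{(p_j-1)/a_j},\qquad \tfrac12<\frac{p_j-1}{a_j}<1. \tag{15}$$
The damping assumptions and compactness give $|\dot q|^2+K\le CD$.

Let $\Phi_*=\lim V$, $E=V-\Phi_*$ and $\Delta=E(t)-E(t+2)$, with $t$ large. Choose $t_*\in[t,t+1]$ with $D(t_*)\le\Delta$, and put $q_*=q(t_*)$. Then
$$E(t)\le E(t_*)+\Delta\le|\Phi(q_*)-\Phi_*|+C\Delta. \tag{16}$$

Let $\varphi$ be a translate of a fixed smooth function of integral one, supported in $W=[t_*,t_*+1]$. Multiply (9) by $\varphi$, integrate by parts, and freeze the gradients at $q_*$. All errors are bounded by $C\int_W|\dot q|\le C\Delta^{1/2}$. Thus
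$$\Big|\nabla\Phi(q_*)-\sum_j\Lambda_j\nabla h_j(q_*)\Big|\le C\Delta^{1/2},\qquad \Lambda_j=\int_W\big(\varphi\,\nu_j\mathbf 1_{\rm near}-\dot\varphi P_j\big).$$
These multipliers satisfy $|\Lambda_j|\le C\int_WP_j\le C$. Since $\sigma_j=a_j(\dot x_j)_-/x_j$ is bounded, $x_j(t_*)\le Cx_j$ throughout $W$. By (15) and Jensen's inequality,
$$|\Lambda_jh_j(q_*)|\le C\int_WP_jx_j\le C\Delta^{(p_j-1)/a_j}.$$

Choose $\eta$ so small that $(p_j-1)/(a_j(1+\eta))>\frac12$ for all $j$. Since $K\to0$, we have $\Phi(q_*)\to\Phi_*$, and Lemma 4 applies. With (16), it gives $E(t)\le C\Delta^{\vartheta}$ for some $\vartheta\in(\frac12,1)$.

Apply this at $t_n=t_0+2n$, writing $E_n=E(t_n)$ and $\Delta_n=E_n-E_{n+1}$. If some $E_n=0$, the robot is at rest from then on. Otherwise, with $\beta_0=1-1/(2\vartheta)>0$, concavity gives
$$\int_{t_n}^{t_{n+1}}|\dot q|\le C\Delta_n^{1/2}\le C\Delta_nE_n^{-1/(2\vartheta)}\le C\big(E_n^{\beta_0}-E_{n+1}^{\beta_0}\big).$$
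The length after time $t_n$ is therefore at most $CE_n^{\beta_0}$. The limit is a KKT point by Theorem 1.

Finally, $\Delta_n\ge E_n^{1/\vartheta}/C$ implies $E_{n+1}^{1-1/\vartheta}-E_n^{1-1/\vartheta}\ge1/C$. Hence $E_n=O(n^{-\vartheta/(1-\vartheta)})$, which gives the rate. ∎

## Appendix D: Proof of Theorem 3

We use the center-stable manifold theorem [18, Thm. III.7] in the following form. Suppose a $C^1$ vector field has an equilibrium whose Jacobian has an eigenvalue with positive real part. Then the points whose forward orbits stay in a sufficiently small neighborhood of it lie in a $C^1$ submanifold of positive codimension.

Fix a strict saddle $\bar q$ with active set $A$, possibly empty.

**Step 1: The momenta converge.** Suppose $q(t)\to\bar q$. For $j\in A$, choose a constant vector $n_j$ with $n_j^\top\nabla h_i(\bar q)=\delta_{ij}$ for all $i\in A$. By Lemma 2 and (14), $Y_j=n_j^\top\mu$ satisfies
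$$Y_j=P_j+o(1),\qquad \dot Y_j=\bar\lambda_j-\gamma_jY_j+o(1).$$
Hence $P_j\to\bar P_j:=\bar\lambda_j/\gamma_j>0$. In particular, $\dot x_j<0$ eventually. For $j\notin A$, we have $P_j\to\bar P_j:=0$.

**Step 2: Regular coordinates.** Complete $x=(h_j)_{j\in A}$ to $C^3$ coordinates $(x,z)$ centered at $\bar q$. Absorb the inactive leaves into the regular part. Then (6) reads
$$\widetilde M\binom{\ddot x}{\ddot z}=\tilde f+\binom{\dot P+\nu}{0}, \tag{17}$$
where $\widetilde M\succ0$ and $\tilde f$ are $C^1$ in $(x,z,\dot x,\dot z)$.

Let $e_j=a_j/(p_j-1)-1>0$, and choose an integer $k\ge2$ with all $ke_j\ge2$. On the region where $x_j>0$ and $\dot x_j<0$ for all $j\in A$, use state coordinates $(\chi,P,z,\dot z)$ with $x_j=|\chi_j|^k$ and $\chi_j>0$. By (14), $\dot x_j=-x_jr_j$, where
$$r_j=\kappa_j|\chi_j|^{ke_j}P_j^{1/(p_j-1)}$$
for a constant $\kappa_j>0$. Consequently,
$$\dot\chi_j=-\frac{r_j\chi_j}k,\qquad \nu_j=\Big(\gamma_j-\frac{a_jr_j}{p_j}\Big)P_j,\qquad \ddot x_j=x_jr_j\Big((1+e_j)r_j-\frac{\dot P_j}{(p_j-1)P_j}\Big).$$

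Substitution turns (17) into a linear system for $(\dot P,\ddot z)$. Its coefficients are $C^1$ on a full neighborhood of $(0,\bar P,0,0)$, including negative $\chi_j$. At $\chi=0$, its matrix is
$$\begin{pmatrix}-I&\widetilde M_{xz}\\0&\widetilde M_{zz}\end{pmatrix},$$
which is invertible. The closed loop therefore extends to a $C^1$ vector field near $(0,\bar P,0,0)$. This point is an equilibrium, by the KKT equation and $\gamma_j\bar P_j=\bar\lambda_j$.

**Step 3: An unstable eigenvalue.** The linearization of $\dot\chi$ vanishes. On $\chi=0$, the equation for $z$ does not involve $P$. The Jacobian is thus block triangular, and one diagonal block represents
$$\bar M\ddot z+\bar B\dot z+\bar Hz=0. \tag{18}$$
Here $\bar M$ and $\bar B$ are the tangential restrictions of $M_0(\bar q,0)$ and $B_0(\bar q,0)$, and $\bar H$ is the reduced Hessian. Curvature terms and inactive leaves contribute only at higher order. The matrix $\bar M$ is symmetric and positive definite, and $\bar B\succ0$.

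System (18) has no eigenvalue $i\beta$ with real $\beta\ne0$. Indeed, the imaginary part of $z^*(-\beta^2\bar M+i\beta\bar B+\bar H)z=0$ would give $\operatorname{Re}(z^*\bar Bz)=0$. A zero eigenvalue is semisimple, since $\bar Hz_0=0$ and $\bar Hz_1+\bar Bz_0=0$ imply $z_0^\top\bar Bz_0=0$.

If no eigenvalue had positive real part, every solution would therefore converge to a point of $\ker\bar H\times\{0\}$. The energy $\dot z^\top\bar M\dot z+z^\top\bar Hz$ vanishes there. But this energy is nonincreasing and can be negative initially, a contradiction. So the center-stable manifold theorem applies.

**Step 4: Covering.** By Steps 2 and 3, each strict saddle gives an open neighborhood $O$ of $(\bar q,0,\bar P)$ in $\mathbb R^{2d+\ell}$ with the following property. The set $W_O$ of initial states for which $(q,\dot q,P)$ stays in $O$ forever has measure zero.

By the Lindelöf property, countably many of these neighborhoods cover all the points $(\bar q,0,\bar P)$ that arise from strict saddles. By Step 1, a trajectory converging to a strict saddle lies in one of the corresponding sets $W_O$ at some integer time. Each time-$n$ map of the closed loop is a $C^1$ diffeomorphism onto its image, so preimages of null sets are null. The initial states in question thus lie in a countable union of null sets. ∎
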